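# Tight Bounds for the $k$-Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Lu and Xu extended the primal-dual algorithm of Jain and Vazirani to metric facility location with monotone submodular penalties given by a value oracle. We ask how well this problem can be approximated when at most $k$ facilities may be opened. For every $\rho\ge1$ we give a deterministic combinatorial $O(\rho)$-approximation algorithm whose running time is $2^{O(k/\rho^2)}$ times a polynomial. An oracle lower bound shows that this trade-off is optimal up to constants. In particular, the best polynomial-time ratio on $n\ge 3k$ points is $\Theta(1+\sqrt{k/\log n})$. We also give a randomized $(1+2/e+\varepsilon)$-approximation algorithm whose running time is $(1/\varepsilon)^{O(k)}$ times a polynomial. For fixed $\varepsilon$ the exponent is optimal up to a constant, and under randomized Gap-ETH the constant $1+2/e$ is optimal among algorithms that are fixed-parameter tractable in $k$.

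**Keywords** Facility location problem · $k$-median · Submodular function · Approximation algorithm · Query complexity

## 1 Introduction

The metric *uncapacitated facility location problem* (UFLP) and the *$k$-median problem* are closely linked. The first charges for each open facility, and the second limits their number. Jain and Vazirani [16] turned their primal-dual 3-approximation algorithm for the UFLP into a 6-approximation algorithm for $k$-median by Lagrangian relaxation. Recent preprints reach the hardness thresholds of both problems. The ratios are $1+2/e+\varepsilon$ for $k$-median [18] and $\alpha_*$ for the UFLP [14], where $\alpha_*\approx1.463$ is the root of $\alpha=1+2e^{-\alpha}$ from the lower bound of Guha and Khuller [12].

The link survives if a client may be left unserved at an individual penalty. For such *linear* penalties, Charikar et al. [2] obtained the ratios 3 for facility location and 4 for $k$-median. Hajiaghayi et al. [13] improved the latter to $3+\varepsilon$.

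In the *facility location problem with submodular penalties* (FLPSP) of Hayrapetyan et al. [15], the set $T$ of unserved clients costs $h(T)$, where $h$ is monotone and submodular. LP-rounding algorithms appear in [4, 15, 17], and the best published ratio that we know is 2 [17]. Du, Lu and Xu [6] showed that the Jain–Vazirani algorithm extends to the FLPSP and keeps its ratio 3. They close with the inequality $2F+C+P\le3\sum_j\alpha_j$ between the opening, connection and penalty costs and the dual objective. The passage to $k$-median in [16] needs the coefficient 3 in front of $F$. This raises a question: what does a bound on the number of facilities cost when the penalties are submodular?

We call the FLPSP with at most $k$ open facilities the *$k$-FLPSP*. It contains $k$-median with submodular penalties, and we know of no earlier guarantee for either problem. With $h$ given by a value oracle and $n$ the number of facilities and clients, we prove the following.

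1. For every $\rho\ge1$ there is a deterministic combinatorial $O(\rho)$-approximation algorithm with running time $2^{O(k/\rho^2)}\cdot\mathrm{poly}$ (Theorem 3.1).
2. There is a randomized $(1+2/e+\varepsilon)$-approximation algorithm with running time $(1/\varepsilon)^{O(k)}\cdot\mathrm{poly}$. Within the same time, the FLPSP itself has an $(\alpha_*+\varepsilon)$-approximation if some optimal solution opens at most $k$ facilities (Theorem 3.2).
3. Every $\rho$-approximation algorithm needs at least $2^{k/(88\rho^2)-1}-1$ queries, even on a line and without opening costs (Theorem 3.3).

Thus, for $n\ge3k$, the best polynomial-time ratio is $\Theta(1+\sqrt{k/\log n})$. A constant ratio is possible exactly when $k=O(\log n)$, and then $1+2/e+\varepsilon$ is possible. We also determine the best ratio, up to constants, when additional facilities are allowed (Corollary 3.1).

The closest earlier results concern two special cases. If the clients are far apart and each has its own free facility, the task is to minimize $h$ over the sets that omit at most $k$ elements. For this task Svitkina and Fleischer [20] proved a lower bound of $\Omega(\sqrt{n/\log n})$. They matched it by a randomized algorithm that may return a set of half the required size. The method of Goemans et al. [8] meets the size requirement with ratio $O(\sqrt n\log n)$. Our lower bound is a direct adaptation of the construction in [8, 20]. Our upper bound meets the constraint exactly, is deterministic, and holds in every metric.

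If there are no penalties and no opening costs, Cohen-Addad et al. [5] obtained the ratio $1+2/e+\varepsilon$ in time $(k/\varepsilon)^{O(k)}\cdot\mathrm{poly}$. They showed under Gap-ETH that no fixed-parameter algorithm has a smaller constant, and they gave the analogous $(\alpha_*+\varepsilon)$-approximation for the UFLP. A single-exponential recovery algorithm for $k$-median without penalties appears in [19].

Our first algorithm closes surplus facilities in batches. It compares with the optimum as in the reverse greedy analysis of Chrobak et al. [3], and, as in [20], it minimizes a submodular function over many small subsets. The new difficulty is that the rerouting cost of a batch is supermodular, whereas its penalty is submodular. We resolve this by a coloring that makes the rerouting cost additive with a small error.

Our second algorithm encloses the optimal facilities in balls, as in [5]. The balls in [5] come from a coreset, which does not account for submodular penalties. Instead we show that, after scaling, the clients penalized by the algorithm of [6] can be discarded at almost no cost. Bateni et al. [1] used this idea for prize-collecting Steiner forest. We then sample by distance (cf. [10]) and build a family of only $O(k/\varepsilon^5)$ candidate balls.

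Section 2 describes the algorithms, Sect. 3 contains their analysis and the lower bound, and Sect. 4 lists open questions.

## 2 The Algorithms

An instance consists of facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $D$, a metric $c$ on $\mathcal F\cup D$, an integer $1\le k\le|\mathcal F|$, and a monotone submodular function $h$ on $D$ with $h(\emptyset)=0$. Different points may be at distance zero. A *solution* is a pair $(X,T)$ with $X\subseteq\mathcal F$ and $T\subseteq D$, and
$$\operatorname{cost}(X,T)=f(X)+\sum_{j\in D\setminus T}c(j,X)+h(T).$$
Here $c(j,X)=\min_{i\in X}c_{ij}$, $c(j,\emptyset)=\infty$, and $x(S)=\sum_{s\in S}x_s$ for any vector $x$. The solution is *feasible* if $|X|\le k$. All data are rational, and "poly" denotes a polynomial in the input length, including the length of the oracle's answers.

Fix an optimal feasible solution $(O,T^*)$. Denote its opening, connection and penalty costs by $F^*$, $C^*$ and $P^*$, and their sum by $OPT$. For $j\notin T^*$ put $d_j=c(j,O)$.

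The case $OPT=0$ is easy to recognize and solve: every client with $h(\{j\})>0$ needs a free facility at distance zero, and the other clients can be penalized for free. So assume $OPT>0$. By monotonicity and subadditivity of $h$, one of the numbers $f_i$, $c_{ij}$, $h(\{j\})$ lies in $[OPT/n,OPT]$. Hence we can list polynomially many positive values $\Delta$, one of which satisfies
$$OPT\le\Delta\le2\,OPT. \tag{2.1}$$
The algorithms try all these values and return the cheapest solution found. Both begin with the following step.

**Algorithm 2.1** (The initial solution, with parameter $0<\eta\le1$)

Apply the primal-dual algorithm of [6] to the FLPSP instance with opening costs $f_i+\Delta/k$, metric $c$ and penalty function $h/\eta$. Let $(X_0,T_0)$ be its output. If $|X_0|>6k/\eta$, abandon this value of $\Delta$.

The next algorithm reduces the number of open facilities to $k$. Given $\rho\ge1$, define
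$$K=6k,\qquad r_0=K/\rho^4,\qquad v(r)=\min\{K/r,\ (r/r_0)^{1/3}\}.$$
The two terms of the minimum are equal at $r=K/\rho$, where their value is $\rho$.

**Algorithm 2.2** (The closing algorithm)

*Phase 1: Initialization.* Let $(X,T)$ be the output of Algorithm 2.1 with $\eta=1$.

*Phase 2: Closing batches.* While the *excess* $r=|X|-k$ is larger than $r_0$, perform the following round.

1. Put $w=1+\lceil20v(r)\rceil$ and $b=\lceil r/(4w)\rceil$. For $j\notin T$, let $i_1(j)$ be a nearest facility in $X$, let $i_2(j)$ be a nearest facility in $X\setminus\{i_1(j)\}$, and put $c_j=c(j,X)$. Client $j$ contributes the pair $\{i_1(j),i_2(j)\}$ with weight $c_j$.
2. Root a minimum spanning tree of $X$, and color $X$ with $w$ colors, parents before children. Each facility avoids the color of its parent. Subject to this, it takes the color that minimizes the weight of its pairs with earlier facilities of that color. Split each color class into as few *groups* of size at most $\lceil|X|/w\rceil$ as possible.
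3. If $|X|/w\le r$, the *windows* are the groups. Otherwise split each group into as few *blocks* of size at most $\lfloor r/b\rfloor$ as possible. The windows are then the nonempty unions of at most $b$ blocks of one group. In both cases a window has at most $r$ facilities.
4. For $j\notin T$ put $\omega_j=c(j,X\setminus Q)-c_j$, where $Q$ is the group of $i_1(j)$. For $A\subseteq X$ put $D(A)=\{j\notin T:i_1(j)\in A\}$ and
$$g(A)=\min_{S\subseteq D(A)}\{h(S)+\omega(D(A)\setminus S)\}. \tag{2.2}$$
Among the nonempty subsets of windows, find a set $A$ minimizing $g(A)/|A|$. Let $S$ attain (2.2) for this set. Replace $(X,T)$ by $(X\setminus A,\,T\cup S)$.

*Phase 3: Closing the last facilities.* If $|X|\le k$, return $(X,T)$. Otherwise try every $k$-subset of $X$, find its best penalized set by submodular minimization, and return the cheapest result.

Our second algorithm enumerates *plans*. A plan is a list $B_1,\dots,B_\kappa$ of nonempty sets of facilities, with $1\le\kappa\le k$. One facility will be opened in each set, so client $j$ is sure to find an open facility within distance
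$$u_j=\min_\ell\max_{i\in B_\ell}c_{ij}.$$
Put $\tilde c_{ij}=\max\{c_{ij},u_j/3\}$. Let $\hat h(z)=\int_0^1h(\{j:z_j\ge\theta\})\,d\theta$ be the Lovász extension of $h$. The relaxation of the plan is the following program, where $(\ell,i)$ ranges over the pairs with $i\in B_\ell$:
$$
\begin{aligned}
\min\ &\sum_{\ell,i}f_iy_{\ell i}+\sum_{\ell,i,j}\tilde c_{ij}x_{\ell ij}+\hat h(z)\\
\text{s.t. }&\sum_{i\in B_\ell}y_{\ell i}=1\quad\forall\ell,\\
&z_j+\sum_{\ell,i}x_{\ell ij}=1\quad\forall j\in D,\\
&0\le x_{\ell ij}\le y_{\ell i},\qquad z_j\ge0 .
\end{aligned}\tag{2.3}
$$
It can be solved in polynomial time by the ellipsoid method [11] (cf. [4]).

The algorithm has rational parameters $\varepsilon$, $\gamma$ and $\lambda$, where $1/\varepsilon\ge10$ is an integer and
$$1\le\gamma\le2,\qquad\lambda\ge\max\{\gamma,\ 1+2e^{-\gamma}\}. \tag{2.4}$$

**Algorithm 2.3** (The rounding algorithm)

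*Phase 1: Sampling.* Run Algorithm 2.1 with $\eta=\varepsilon$, and put $H=D\setminus T_0$. If $H=\emptyset$, return $(\emptyset,D)$. Otherwise put $\delta_j=c(j,X_0)$ for $j\in H$. Draw two independent samples $W_1$ and $W_2$. Each consists of $m=k/\varepsilon^3$ independent draws from $H$, with probabilities $\delta_j/\delta(H)$. If $\delta(H)=0$, both samples are empty. Let $W=X_0\cup W_1\cup W_2$.

*Phase 2: Constructing balls.* Order $W$ farthest-first [9]. Let $\sigma(p)$ be the distance from $p$ to the set of its predecessors, with $\sigma=\infty$ for the first point, and put $N(t)=\{p\in W:\sigma(p)>t\}$. Build a family $\mathcal B$ of balls as follows. For each integer power $R$ of $1+\varepsilon$, include the ball of radius $(1+\varepsilon)R$ around every point of $N(\varepsilon R/8)$ that has another point of $N(\varepsilon R/8)$ within distance $2R/\varepsilon$.

*Phase 3: Enumerating plans.* For $p\in W$ and an integer $a\ge0$, let $\pi(p,a)$ be a facility nearest to $p$ among those with opening cost at most $a\varepsilon\Delta/k$, if there is one. Enumerate, up to order, all plans in which each set is either

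- the set of facilities in a ball of $\mathcal B$, or
- a singleton $\{\pi(p,a)\}$,

and in which the integers $a$ sum to at most $k+k/\varepsilon$. Repetitions are allowed.

*Phase 4: Rounding.* For each plan, solve (2.3) and make the following independent choices.

1. For each $\ell$, open one facility $i\in B_\ell$, chosen with probability $y_{\ell i}$.
2. For each pair $(\ell,i)$, also open $i$ with probability $(\gamma-1)y_{\ell i}$.
3. Choose $\theta$ uniformly in $(0,1/\lambda]$ and penalize $\{j:z_j\ge\theta\}$.

Return the cheapest among these solutions and $(\emptyset,D)$.

For $\gamma=1$ the output is always feasible. The random threshold in the last step is standard for problems with penalties (see [17]).

## 3 Analysis

The bounds on running time below hold for every $\Delta$. In the bounds on cost we assume (2.1).

### 3.1 The initial solution

We use the following result, which is contained in Lemmas 3.1 and 3.2 and the proof of Theorem 3.1 of [6].

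**Lemma 3.1** (Du, Lu and Xu [6]) *Given an FLPSP instance with opening costs $f'$ and penalty function $h'$, the primal-dual algorithm computes, combinatorially and in polynomial time, a solution $(X_0,T_0)$ and a vector $\alpha\ge0$ such that*

(a) *$\sum_j\max\{\alpha_j-c_{ij},0\}\le f'_i$ for all $i$, and $\alpha(S)\le h'(S)$ for all $S\subseteq D$;*

(b) *$\alpha(T_0)=h'(T_0)$;*

(c) *the cost of $(X_0,T_0)$ in this instance is at most $3\alpha(D)$.*

**Lemma 3.2** *The output of Algorithm 2.1 satisfies*
$$|X_0|\le6k/\eta,\qquad\operatorname{cost}(X_0,T_0)\le6\Delta/\eta,\qquad h(T^*\cup T_0)\le P^*+2\eta\Delta .$$

*Proof* Summing the first constraint of (a) over $i\in O$ gives
$$\alpha(D\setminus T^*)\le F^*+\Delta+C^*\le2\Delta .$$
The second constraint gives $\alpha(T^*)\le P^*/\eta$. Hence $\alpha(D)\le(OPT+\Delta)/\eta\le2\Delta/\eta$. By (c),
$$\operatorname{cost}(X_0,T_0)+|X_0|\Delta/k\le6\Delta/\eta,$$
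which proves the first two claims. By submodularity, (a) and (b),
$$h(T^*\cup T_0)-h(T^*)\le h(T_0)-h(T_0\cap T^*)\le\eta\,\alpha(T_0\setminus T^*)\le2\eta\Delta .\qquad\square$$

### 3.2 The closing algorithm

In every round $r_0<r\le K$. Therefore $v(r)\ge1$, and
$$20v(r)\le w-1,\qquad w\le22v(r). \tag{3.1}$$
Also $|X|\ge2$, and the coloring is proper on the tree. So no group equals $X$, and every $\omega_j$ is finite and nonnegative.

**Lemma 3.3** *Algorithm 2.2 returns a feasible solution in time $2^{O(k/\rho^2)}\cdot\mathrm{poly}$. A round with $r\ge K/\rho$ takes polynomial time.*

*Proof* The function $g$ is submodular. Indeed, if $S_1$ and $S_2$ attain (2.2) for $A_1$ and $A_2$, use $S_1\cup S_2$ for $A_1\cup A_2$ and $S_1\cap S_2$ for $A_1\cap A_2$. The sum of the $\omega$-terms is unchanged, and the sum of the $h$-terms does not increase.

A value of $g$ is found by one submodular minimization. The minimum of $g(A)/|A|$ over the nonempty subsets of one window can then be found in polynomial time by a combinatorial algorithm [7]. There are at most $K$ rounds, so it remains to count the windows and the sets tried in Phase 3. We use the estimate
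$$\sum_{t\le b}\binom lt\le\sum_t\binom lt\binom bt\le\sum_t\frac{(lb)^t}{(t!)^2}\le e^{2\sqrt{lb}}. \tag{3.2}$$

If $|X|/w\le r$ or $b=1$, there are at most $K$ windows. The first condition holds whenever $r\ge K/\rho$, since then $w>v(r)=K/r$.

Otherwise $r<K/\rho$, so $w^3\ge v(r)^3=r/r_0$. As $b\ge2$, we have $r>4w$ and $b<r/(2w)$, and hence $\lfloor r/b\rfloor\ge2w$. Moreover $|X|>rw>4w^2$. A group therefore has
$$l\le\lceil|X|/(2w^2)\rceil\le K/w^2$$
blocks, and $lb\le Kr/w^3\le Kr_0=K^2/\rho^4$. By (3.2), each group yields at most $e^{2K/\rho^2}$ windows.

In Phase 3 the excess satisfies $r\le r_0$. By (3.2), at most $\binom Kr\le e^{2\sqrt{Kr_0}}=e^{2K/\rho^2}$ sets are tried. □

The next lemma shows that every round has a cheap batch available.

**Lemma 3.4** *Suppose that a round starts with excess $r$ and cost $\Gamma$, and closes the set $A$. Then the cost increases by at most*
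$$\frac{|A|}{r}\Big(4w\,OPT+\frac{4\Gamma}{w-1}\Big).$$

*Proof* The set $A$ lies in one group $Q$, so all of $X\setminus Q$ stays open. A client $j\in D(A)\setminus S$ therefore pays at most $\omega_j$ more, and the other served clients keep their facilities. Since $h(T\cup S)\le h(T)+h(S)$, the cost increases by at most $g(A)$.

Any $b$ facilities of one group lie in a common window. It thus suffices to find a set $A^*$ of $b$ facilities in one group with
$$\frac{g(A^*)}{b}\le\frac1r\Big(4w\,OPT+\frac{4\Gamma}{w-1}\Big). \tag{3.3}$$

Call a client $j\notin T$ *bad* if $i_1(j)$ and $i_2(j)$ have the same color. Each facility chooses the best of at least $w-1$ colors, and each pair is counted when its later member is colored. Hence
$$\sum_{j\text{ bad}}c_j\le\frac{\Gamma}{w-1}. \tag{3.4}$$

For every $o\in O$ mark one facility of $X$ nearest to $o$, and let $X^*$ be the set of marked facilities. Let $j\notin T\cup T^*$ be served by $o$ in the optimum. Then $c(o,X)\le d_j+c_j$, so
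$$c(j,X^*)\le c_j+2d_j. \tag{3.5}$$
Since $|X^*|\le k$, there is a set $U\subseteq X\setminus X^*$ with $|U|=r$.

Consider a client $j\in D(U)\setminus T^*$. As $i_1(j)\notin X^*$, (3.5) gives $c(j,i_2(j))\le c_j+2d_j$. There are two cases.

*Case 1.* Client $j$ is not bad. Then $i_2(j)$ lies outside the group of $i_1(j)$, so $\omega_j\le2d_j$.

*Case 2.* Client $j$ is bad. In a minimum spanning tree, every vertex is adjacent to one of its nearest neighbors. Let $i'$ be such a neighbor of $i_1(j)$. It has a different color, so
$$\omega_j\le c(i_1(j),i')\le c(i_1(j),i_2(j))\le2c_j+2d_j .$$

Put $L_i=\omega(D(\{i\})\setminus T^*)$. The two cases and (3.4) give
$$\sum_{i\in U}L_i\le\Lambda:=2C^*+\frac{2\Gamma}{w-1}.$$
So at least $r/2$ facilities of $U$ have $L_i\le2\Lambda/r$. There are at most $2w$ groups, and hence one group contains a set $A^*$ of $b=\lceil r/(4w)\rceil$ such facilities. Taking $S=D(A^*)\cap T^*$ in (2.2), we get
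$$\frac{g(A^*)}b\le\frac{P^*}b+\frac{2\Lambda}r\le\frac1r\Big(4wP^*+4C^*+\frac{4\Gamma}{w-1}\Big),$$
which implies (3.3). □

**Theorem 3.1** *For every $\rho\ge1$, Algorithm 2.2 is a deterministic combinatorial $O(\rho)$-approximation algorithm for the $k$-FLPSP with running time $2^{O(k/\rho^2)}\cdot\mathrm{poly}$. If it is stopped as soon as at most $k+6k/\rho$ facilities are open, it takes polynomial time and its solution costs $O(\rho)\,OPT$.*

*Proof* Both of the functions
$$\varphi(r)=\frac{v(r)}r=\min\Big\{\frac K{r^2},\ \frac1{r_0^{1/3}r^{2/3}}\Big\},\qquad
\psi(r)=\frac1{r\,v(r)}=\max\Big\{\frac1K,\ \frac{r_0^{1/3}}{r^{4/3}}\Big\}$$
are nonincreasing. Comparing sums over positive integers with integrals, we obtain
$$\sum_{r\le K}\varphi(r)\le\sum_{r\ge K/\rho}\frac K{r^2}+\sum_{r<K/\rho}\frac1{r_0^{1/3}r^{2/3}}\le2\rho+3\rho=5\rho$$
and
$$\sum_{r_0<r\le K}\psi(r)\le1+\sum_{r>r_0}\frac{r_0^{1/3}}{r^{4/3}}\le5 .$$

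Consider a round that lowers the excess from $r$ to $r'\ge0$ and changes the cost from $\Gamma$ to $\Gamma'$. By Lemma 3.4 and (3.1),
$$\Gamma'\le\Big(1+\frac{(r-r')\psi(r)}5\Big)\Gamma+88\,(r-r')\,\varphi(r)\,OPT. \tag{3.6}$$
By monotonicity, $(r-r')\varphi(r)\le\sum_{r'<t\le r}\varphi(t)$, and likewise for $\psi$. The ranges of $t$ for different rounds are disjoint. So the terms $(r-r')\varphi(r)$ sum to at most $5\rho$ over all rounds.

In every round but the last we have $r'>r_0$, so the terms $(r-r')\psi(r)$ of these rounds sum to at most 5. The last round contributes at most $r\psi(r)=1/v(r)\le1$.

The initial cost is at most $12\,OPT$ by Lemma 3.2. By (3.6), the cost throughout Phase 2 is at most
$$e^{6/5}(12+440\rho)\,OPT=O(\rho)\,OPT .$$

In Phase 3, one of the $k$-subsets contains the set $X^*$ defined in the proof of Lemma 3.4. By (3.5), using this subset and penalizing $T\cup T^*$ adds at most $2C^*+P^*\le 2\,OPT$. Both claims about the running time follow from Lemma 3.3. □

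### 3.3 The rounding algorithm

We first show that the family $\mathcal B$ is small and represents every scale that occurs in $W$.

**Lemma 3.5** *We have $|\mathcal B|=O(k/\varepsilon^5)$, and Phase 3 of Algorithm 2.3 enumerates $(1/\varepsilon)^{O(k)}$ plans. Moreover, let $p,p'\in W$ and $\tau>0$ satisfy $\varepsilon\tau\le c(p,p')\le\tau/\varepsilon$. Then some ball of $\mathcal B$ has radius at most $(1+3\varepsilon)\tau$ and contains all points within distance $\tau$ of $p$.*

*Proof* By the farthest-first rule, the points of $N(t)$ are more than $t$ apart, and every point of $W$ is within distance $t$ of $N(t)$.

Fix $R$ and put $M_R=N(\varepsilon R/8)\setminus N(4R/\varepsilon)$. Each center used at scale $R$ has a partner in $N(\varepsilon R/8)$ within distance $2R/\varepsilon$. If the center lies in $N(4R/\varepsilon)$, its partner must lie in $M_R$, and two such centers cannot share a partner. Every other center lies in $M_R$ itself. So at most $2|M_R|$ balls have scale $R$.

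A point $p$ belongs to $M_R$ only if $\varepsilon\sigma(p)/4\le R<8\sigma(p)/\varepsilon$. This holds for $O(\varepsilon^{-2})$ scales, which can be listed. As $|W|=O(k/\varepsilon^3)$, we get $|\mathcal B|=O(k/\varepsilon^5)$.

A plan is described by a multiset of at most $k$ elements of $\mathcal B\cup W$, together with at most $k$ nonnegative integers of sum at most $k+k/\varepsilon$. The number of plans is therefore at most
$$\binom{|\mathcal B|+|W|+k}{k}\binom{2k+k/\varepsilon}{k}=(1/\varepsilon)^{O(k)} .$$

For the last claim, choose the scale $R$ with $\tau\le R<(1+\varepsilon)\tau$. Let $\bar p,\bar p'\in N(\varepsilon R/8)$ be within distance $\varepsilon R/8$ of $p$ and $p'$, respectively. They are distinct because $c(p,p')>\varepsilon R/4$, and
$$c(\bar p,\bar p')\le\tau/\varepsilon+\varepsilon R/4\le2R/\varepsilon .$$
So $\mathcal B$ contains the ball around $\bar p$ of radius $(1+\varepsilon)R\le(1+3\varepsilon)\tau$. This ball contains every point within distance $\tau$ of $p$. □

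**Lemma 3.6** *Suppose that $H$ and $O$ are nonempty. Let $V$ be the smallest optimal value of (2.3) over the enumerated plans. Then $\mathbb E[V]\le(1+39\varepsilon)\,OPT$.*

*Proof* For $o\in O$, let $p_o$ be a point of $X_0\cup W_1$ nearest to $o$, with ties broken in a fixed order, and put $\tau_o=c(o,p_o)$. Define
$$I_o=\{j\in H:c(j,o)<\tau_o\},\qquad
A_o=\{j\in H:2\varepsilon\tau_o<c(j,p_o)<\tau_o/(2\varepsilon)\}.$$
Call $o$ *visible* if $\tau_o>0$ and some $p'\in W$ satisfies $\varepsilon\tau_o\le c(p_o,p')\le\tau_o/\varepsilon$. Otherwise call $o$ *hidden*. We claim that
$$\mathbb E[\delta(I_o)]\le\frac{\delta(H)}m,\qquad
\mathbb E\big[\delta(A_o)\,\mathbf 1[o\text{ hidden}]\big]\le\frac{\delta(H)}m. \tag{3.7}$$

This is trivial if $\delta(H)=0$, so assume otherwise. A fresh draw lies in $I_o$ only if it is strictly closer to $o$ than all $m$ draws of $W_1$. By symmetry this has probability at most $1/(m+1)$, which gives the first bound. The set $A_o$ is determined by $W_1$, and $o$ can be hidden only if $W_2$ misses $A_o$. The second bound follows because $\mu(1-\mu)^m\le1/m$ for $\mu=\delta(A_o)/\delta(H)$.

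We now build a plan with one set $B_o$ and a chosen facility $o'\in B_o$ for each $o\in O$. In the two cases below, $j$ is any client of $H\setminus T^*$ that the optimum assigns to $o$.

*Case 1.* Facility $o$ is visible. By Lemma 3.5, it lies in a ball of $\mathcal B$ of radius at most $(1+3\varepsilon)\tau_o$. Let $B_o$ be the set of facilities in this ball, and let $o'=o$. Then $u_j\le d_j+2(1+3\varepsilon)\tau_o$. Also $\tau_o\le c(o,X_0)\le d_j+\delta_j$. Hence
$$\tilde c_{o'j}\le(1+2\varepsilon)\max\{d_j,\tau_o\}\le(1+2\varepsilon)d_j+2\delta_j\mathbf 1[j\in I_o].$$

*Case 2.* Facility $o$ is hidden. Put $a_o=\lceil kf_o/(\varepsilon\Delta)\rceil$, $o'=\pi(p_o,a_o)$ and $B_o=\{o'\}$. Since $o$ itself is eligible in the definition of $\pi(p_o,a_o)$, we have
$$c(p_o,o')\le\tau_o,\qquad f_{o'}\le f_o+\varepsilon\Delta/k .$$
Since $B_o$ is a singleton, $u_j\le c_{o'j}$ and so $\tilde c_{o'j}=c_{o'j}$.

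Put $t=c(j,p_o)$. Then $c_{o'j}\le t+\tau_o$ and $d_j\ge|t-\tau_o|$. If $j\notin A_o$, the smaller of $t$ and $\tau_o$ is at most $2\varepsilon$ times the larger, so
$$c_{o'j}\le\frac{1+2\varepsilon}{1-2\varepsilon}\,d_j\le(1+5\varepsilon)d_j .$$
If $j\in A_o$, then $\tau_o>0$. As $o$ is hidden, every point of $X_0$ is at distance less than $\varepsilon\tau_o$ or more than $\tau_o/\varepsilon$ from $p_o$. It follows that $\delta_j\ge\varepsilon\tau_o$, and
$$c_{o'j}\le d_j+2\tau_o\le d_j+2\delta_j/\varepsilon .$$

The integers $a_o$ sum to at most $k+kF^*/(\varepsilon\Delta)\le k+k/\varepsilon$, so this plan is enumerated. Consider the integral solution of (2.3) that selects each $o'$, penalizes $T^*\cup T_0$, and assigns the other clients of $o$ to $o'$. Its opening cost is at most $F^*+\varepsilon\Delta$. By Lemma 3.2, its penalty is at most $P^*+2\varepsilon\Delta$, and $\delta(H)\le6\Delta/\varepsilon$. By (3.7), its expected connection cost is at most
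$$(1+5\varepsilon)C^*+k\Big(2+\frac2\varepsilon\Big)\frac{\delta(H)}m\le(1+5\varepsilon)C^*+14\varepsilon\Delta .$$
The total is at most $(1+5\varepsilon)OPT+17\varepsilon\Delta\le(1+39\varepsilon)OPT$. □

**Lemma 3.7** *For every plan, the expected cost of the solution produced in Phase 4 is at most $\lambda$ times the optimal value of (2.3).*

*Proof* The expected opening cost is at most $\gamma\sum_{\ell,i}f_iy_{\ell i}$, and $\gamma\le\lambda$. The expected penalty is
$$\lambda\int_0^{1/\lambda}h(\{j:z_j\ge\theta\})\,d\theta\le\lambda\hat h(z).$$

A client with $z_j\ge1/\lambda$ is always penalized. Fix a client with $z_j<1/\lambda$. It is served with probability $1-\lambda z_j$, independently of the set $X$ of open facilities. Put
$$s=1-z_j,\qquad\bar c=\frac1s\sum_{\ell,i}\tilde c_{ij}x_{\ell ij},\qquad
\xi(t)=\frac1s\sum_{\ell,i:\ \tilde c_{ij}\le t}x_{\ell ij}.$$
Then $\int_0^\infty(1-\xi(t))\,dt=\bar c$. By the definition of $\tilde c$, we always have $c(j,X)\le u_j\le3\bar c$.

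Since $c\le\tilde c$ and $x_{\ell ij}\le y_{\ell i}$, independence and the convexity of the exponential give
$$\Pr[c(j,X)>t]\le e^{-\gamma s\xi(t)}\le e^{-\gamma s}+(1-e^{-\gamma s})(1-\xi(t)).$$
Integrating over $[0,3\bar c]$ yields $\mathbb E[c(j,X)]\le(1+2e^{-\gamma s})\bar c$.

By (2.4), $2e^{-\gamma s}\le(\lambda-1)e^{\lambda z_j}$. Also $(1-\lambda z_j)e^{\lambda z_j}\le1$. So the expected connection cost of $j$ is at most
$$(1-\lambda z_j)\big(1+(\lambda-1)e^{\lambda z_j}\big)\bar c\le(\lambda-\lambda z_j)\,\bar c=\lambda\sum_{\ell,i}\tilde c_{ij}x_{\ell ij}.\qquad\square$$

**Theorem 3.2** *For every $0<\varepsilon\le1/10$ there are randomized algorithms with running time $(1/\varepsilon)^{O(k)}\cdot\mathrm{poly}$ that compute*

(a) *a feasible solution of the $k$-FLPSP with expected cost at most $(1+2/e+\varepsilon)\,OPT$;*

(b) *a solution of the FLPSP with expected cost at most $\alpha_*+\varepsilon$ times the optimum, provided that some optimal solution opens at most $k$ facilities.*

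*Proof* The running time of Algorithm 2.3 follows from Lemma 3.5. If $O=\emptyset$, then $(\emptyset,D)$ is optimal. If $H=\emptyset$, this solution costs at most $P^*+2\varepsilon\Delta$ by Lemma 3.2. Otherwise Lemmas 3.6 and 3.7 apply. In all cases the expected cost is at most $\lambda(1+39\varepsilon)\,OPT$.

For (a), take $\gamma=1$ and a rational $\lambda\in[1+2/e,\,1+2/e+\varepsilon]$. For (b), take a rational $\gamma=\lambda\in[\alpha_*,\alpha_*+\varepsilon]$, and note that $OPT$ is then the optimum of the FLPSP. Both choices satisfy (2.4). Rescaling $\varepsilon$ by a constant completes the proof. □

The $k$-median problem is the special case with zero opening costs and very large linear penalties. By [5], under randomized Gap-ETH, no algorithm whose running time is a function of $k$ times a polynomial can replace $1+2/e$ in (a) by a smaller constant.

### 3.4 The lower bound

Finally, we show that the exponents in Theorems 3.1 and 3.2(a) have the right order. The two penalty functions in the proof come from [8, 20].

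**Theorem 3.3** *Let $\rho\ge1$. Suppose that a randomized algorithm makes at most $M$ value queries and, with probability at least $1/2$, returns a solution with at most $k+k/(22\rho)$ facilities and cost at most $\rho\,OPT$. Then*
$$M\ge2^{k/(88\rho^2)-1}-1 .$$
*This holds even for instances with at most $3k$ points on a line, zero opening costs, and a matroid rank function as the penalty.*

*Proof* The claim is vacuous if $k<22\rho$. Otherwise put
$$q=\lfloor k/(22\rho)\rfloor\ge k/(44\rho),\qquad\beta=\lfloor q/(2\rho)\rfloor .$$
Take $k+2q$ locations on a line, spaced $q$ apart, each with one client and one free facility. For a uniformly random set $R$ of $2q$ clients, define the matroid rank functions
$$h_0(S)=\min\{|S|,q\},\qquad h_R(S)=\min\{|S|,\ q,\ \beta+|S\setminus R|\}.$$

Under $h_R$, penalizing $R$ and opening the other $k$ facilities shows that $\rho\,OPT\le\rho\beta<q$. Under $h_0$, every solution with at most $k+q$ facilities costs at least $q$. Indeed, it either penalizes at least $q$ clients or connects some client to another location.

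Fix $S\subseteq D$ and a subset $S'\subseteq S$ of size $\min\{|S|,q\}$. If $h_R(S)\ne h_0(S)$, then $\beta+|S'\setminus R|<|S'|$, that is, $|S'\cap R|\ge\beta+1$. Since $\beta+1>q/(2\rho)$,
$$\Pr[h_R(S)\ne h_0(S)]\le\binom q{\beta+1}\Big(\frac{2q}k\Big)^{\beta+1}\le\Big(\frac{4e\rho q}k\Big)^{\beta+1}\le2^{-(\beta+1)}\le2^{-k/(88\rho^2)} .$$

Fix the random bits of the algorithm and run it on $h_0$. Its queries and its penalized set form at most $M+1$ sets that do not depend on $R$. If $h_R$ and $h_0$ agree on all of them, then on $h_R$ the algorithm returns the same solution at the same cost, and so it fails. Averaging over $R$ and the random bits gives $(M+1)\,2^{-k/(88\rho^2)}\ge1/2$. □

**Corollary 3.1** *Let $n\ge3k$ and $0\le q\le k$. In the value oracle model, consider polynomial-time algorithms that may open $k+q$ facilities and are compared with the optimum for $k$ facilities. Their best ratio, with or without randomization, is*
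$$\Theta\Big(1+\min\Big\{\frac kq,\ \sqrt{\frac k{\log n}}\Big\}\Big),$$
*where $k/0=\infty$. The constant in the lower bound depends on the polynomial.*

*Proof* For the upper bound, use the first part of Theorem 3.1 with $\rho=\lceil\sqrt{k/\log n}\,\rceil$, or, if $q\ge1$, the second part with $\rho=6k/q$.

For the lower bound, pad the instances of Theorem 3.3 to $n$ points with copies of one facility. By Markov's inequality, an algorithm with expected ratio $\rho/2$ has ratio at most $\rho$ with probability at least $1/2$. If $q>k/(22\rho)$, then $\rho>k/(22q)$. Otherwise Theorem 3.3 gives $k/\rho^2=O(\log n)$. □

## 4 Concluding Remarks

We have determined, up to constants, the trade-off between ratio and running time for the $k$-FLPSP in the value oracle model. On the instances of Theorem 3.3, replacing the bound $k$ by a uniform price per facility gives a submodular minimization problem, which can be solved exactly. So no sharpening of the inequality $2F+C+P\le3\sum_j\alpha_j$ of [6] could give a constant ratio through Lagrangian relaxation. What is useful in [6] for this problem is the tightness of the penalized set, which yields Lemma 3.2.

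Two questions remain. First, Algorithm 2.3 uses random sampling and the ellipsoid method. We do not know whether a deterministic combinatorial algorithm can achieve the same ratio and running time.

Second, for fixed $\varepsilon$, Theorem 3.2(b) gives polynomial time only when some optimal solution opens $O(\log n)$ facilities. Theorem 3.3 does not apply to the FLPSP without a bound on the number of facilities. Whether that problem has a polynomial-time $(\alpha_*+\varepsilon)$-approximation algorithm in general is not settled here.
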